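\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof and the Exact Range of the One-Simplex
Lipschitz Bound for Persistent Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian eigenvalues summarize the shape of a simplicial complex, so it is
useful to know how they react to a local edit. Anh, Dik and Anh stated that
inserting a simplex $\sigma$ moves each up-persistent Laplacian eigenvalue by
at most $2\|\partial\sigma\|_2$. For the Laplacian in degree $k$, their
theorem inserts a $k$-simplex, while their proof treats a $(k+1)$-simplex. We
settle both versions from the definitions. The printed inequality holds in
every dimension because the operator does not change. In the second version,
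the eigenvalue shifts are nonnegative and add up to
$\|\partial\sigma\|_2^2$. That version therefore holds for edges, triangles
and tetrahedra, where $2$ is the best common constant. It is false in every
higher dimension. The only spectral result we assume is the spectral theorem
for real symmetric matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Topological data analysis represents a data set by a growing family of
simplicial complexes. Persistent Laplacians attach symmetric matrices to such
a family, and their eigenvalues are used as features of the data
\cite{WNW,MWW}. A complex can be built one simplex at a time, so the basic
stability question for these features concerns a single insertion.

Much is known about related questions. Adding an edge to a graph lowers no
Laplacian eigenvalue and raises the trace by $2$, so no eigenvalue moves by
more than $2$; see Mohar \cite{Mohar} and So \cite{So}. Horak and Jost proved
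interlacing inequalities for the deletion of a subcomplex \cite{HJ}.
M\'emoli, Wan and Wang proved monotonicity and interleaving stability for
up-persistent eigenvalues \cite{MWW}. Kirchner and Vittorietti described the
positive semidefinite increments of these operators along a filtration
\cite{KV}.

The closest work is that of Anh, Dik and Anh. Their main theorem
\cite[Theorem~3.1]{ADA} asserts that, if $K'=K\cup\{\sigma\}$ for a
$k$-simplex $\sigma$, the eigenvalues in degree $k$ satisfy
\begin{equation}\label{eq:claim}
  \bigl|\lambda_j^{K'}(r)-\lambda_j^{K}(r)\bigr|\le 2\,\|\partial\sigma\|_2
\end{equation}
at every scale $r$. It adds that $2$ cannot be lowered for rank-one Hermitian
perturbations. Their argument has four lemmas: a block embedding, an
interlacing inequality, Weyl's inequality, and an estimate combining the last
two.

Two points there need attention. First, the proof appends $\partial\sigma$ as
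a column of $\partial_{k+1}$, which requires $\dim\sigma=k+1$. Second, the
proof of \cite[Lemma~3.5]{ADA} passes from the upper bound
$2\|\partial\sigma\|_2^2$ to the upper bound $2\|\partial\sigma\|_2$ for the
same quantity by taking square roots, which is not a valid step.

We therefore ask: \emph{for which insertions is \eqref{eq:claim} true, and how
little is needed to prove it?} Our contributions are these.
\begin{enumerate}
\item \textbf{The theorem as printed.} For $\dim\sigma=k$, we prove
\eqref{eq:claim} for all $k$, $j$ and $r$ without any eigenvalue inequality.
Its left side is zero.
\item \textbf{The version behind the original proof.} For $\dim\sigma=k+1$,
one test vector and a trace give the total eigenvalue shift exactly. This
yields \eqref{eq:claim} for $\dim\sigma\le3$.
\item \textbf{Sharpness and failure.} Filling a hollow tetrahedron gives
equality in \eqref{eq:claim}. Filling a hollow simplex of higher dimension
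violates it, so the second version cannot be proved in all dimensions.
\end{enumerate}
The technique in the second item is classical. It is the graph argument
recalled above, with Weyl's monotonicity principle \cite{Weyl} proved by the
usual dimension count \cite{Parlett}. What we add is the observation that
nothing more is needed, together with the exact range of \eqref{eq:claim}.

Section~\ref{sec:prelim} fixes the definitions and puts both Laplacians on one
space. Section~\ref{sec:theorem} states and proves the result and examines its
limits. Section~\ref{sec:concl} concludes.

\section{Problem Setup}\label{sec:prelim}

We study the operator defined in \cite{ADA}, and spell out the conventions
needed to compare two spectra.

\subsection{Complexes and filtrations}

\begin{definition}[Complex and filtration]
A \emph{simplicial complex} on a finite ordered set $V$ is a family of
nonempty subsets of $V$ that contains every nonempty subset of each of its
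members. Members of size $q+1$ are \emph{$q$-simplices}. A \emph{filtration}
is a nested family of complexes $K(r)$, $r\ge0$.
\end{definition}

Throughout, $K$ and $K'=K\cup\{\sigma\}$ are complexes on $V$, with
$\sigma\notin K$ and $d=\dim\sigma$. At each scale, the complex $K'(r)$ is
either $K(r)$ or $K(r)\cup\{\sigma\}$, according to whether $\sigma$ has
appeared.

\subsection{Boundaries and the Laplacian}

Let $E_q$ be the real inner product space whose orthonormal basis consists of
\emph{all} subsets of $V$ of size $q+1$, oriented by the order of $V$. It
contains the $q$-chains of every complex on $V$. The boundary map is
\[
  \partial[v_0,\dots,v_q]=\sum_{i=0}^q(-1)^i[v_0,\dots,\widehat{v_i},\dots,v_q]
  \qquad(q\ge1),
\]
and vertices have boundary zero. Hence $\|\partial\sigma\|_2^2=d+1$ when
$d\ge1$.

\begin{definition}[Up-persistent Laplacian {\cite[Definition~2.5]{ADA}}]
\label{def:lap}
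For $k\ge0$, let $\partial_{k+1}$ be the boundary map on the $(k+1)$-chains of
$K(r)$, and let $U_k(r)$ be its image. Then $\Delta_k^K(r)$ is the restriction
of $\partial_{k+1}\partial_{k+1}^*$ to $U_k(r)$.
\end{definition}

We write $\mu_1^K(r)\ge\mu_2^K(r)\ge\cdots\ge0$ for the eigenvalues of
$\Delta_k^K(r)$, with multiplicity, followed by infinitely many zeros. We use
the same notation for $K'$.

The indexing in \cite{ADA} runs the other way. With $m=\dim U_k(r)$, the two
operators have size at most $m+1$. Their spectra are padded with zeros to
length $m+1$, as in the matrix $\operatorname{diag}(\Delta_k^K(r),0)$ of
\cite[Lemma~3.2]{ADA}, and listed in nondecreasing order. Thus the eigenvalues
in \eqref{eq:claim} are $\lambda_j=\mu_{m+2-j}$, $1\le j\le m+1$, for both
complexes.

\subsection{One space for both complexes}

The columns of $\partial_{k+1}$ are the vectors $\partial\tau$, so we consider
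\begin{equation}\label{eq:sum}
  L^K(r)=\sum_{\substack{\tau\in K(r)\\ \dim\tau=k+1}}
  (\partial\tau)(\partial\tau)^*\ \colon\ E_k\to E_k .
\end{equation}
This operator equals $\Delta_k^K(r)$ on $U_k(r)$ and vanishes on
$U_k(r)^\perp$. Its eigenvalues, in nonincreasing order and followed by zeros,
are therefore the numbers $\mu_j^K(r)$. The same holds for $K'$. Since $E_k$
does not depend on the complex, there is no change of dimension to handle.

\subsection{Objective}

Define the signed drift
\[
  \delta_j(r)=\mu_j^{K'}(r)-\mu_j^K(r).
\]
Inequality \eqref{eq:claim} says that
$|\delta_j(r)|\le2\|\partial\sigma\|_2$ for all $j$ and $r$. We determine the
pairs $(k,d)$ for which this always holds. Table~\ref{tab:notation} collects
the symbols.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k$ & Degree of the Laplacian\\
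$\sigma$, $d$ & Inserted simplex and its dimension\\
$E_k$ & Space spanned by all possible $k$-simplices on $V$\\
$L^K(r)$ & Extension of $\Delta_k^K(r)$ by zero to $E_k$\\
$\mu_j^K(r)$ & $j$-th largest eigenvalue\\
$\delta_j(r)$ & Signed change in that eigenvalue\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact bound for eigenvalue drift}\label{sec:theorem}

One statement covers both readings of \cite[Theorem~3.1]{ADA}.

\subsection{Main theorem}

\begin{theorem}[One-simplex drift]\label{thm:main}
Let $K'=K\cup\{\sigma\}$ with $\dim\sigma=d$, and let $k\ge0$ and $r\ge0$.
\begin{enumerate}
\item[(i)] If $d\ne k+1$ or $K'(r)=K(r)$, then $\delta_j(r)=0$ for all $j$.
\item[(ii)] Otherwise $\delta_j(r)\ge0$ for all $j$, and
\[
  \sum_j\delta_j(r)=\|\partial\sigma\|_2^2=d+1 .
\]
\item[(iii)] For every $k$, some insertion with $d=k+1$ has $\delta_1(r)=d+1$.
\end{enumerate}
Consequently, for given $k$ and $d$, inequality \eqref{eq:claim} holds for all
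insertions if and only if $d\ne k+1$ or $d\le3$. A rank-one update with
$(k,d)=(2,3)$ attains equality, so the constant $2$ cannot be lowered.
\end{theorem}

The case $d=k$ of part (i) gives the inequality printed in \cite{ADA}, in
every dimension. The last sentence gives the accompanying optimality claim, in
the sense explained there: no smaller constant works. Parts (ii) and (iii)
treat the insertions that do move the spectrum, and show that the best bound
for them is $\|\partial\sigma\|_2^2$.

\subsection{Theoretical guarantees}\label{ss:proof}

We need one lemma, and only for part (ii).

\begin{lemma}[Rank-one budget]\label{lem:budget}
Let $A$ be a real symmetric $n\times n$ matrix, let $u\in\mathbb R^n$, and put
$B=A+uu^*$. Let $\alpha_1\ge\dots\ge\alpha_n$ and
$\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $A$ and $B$. Then
$\beta_j\ge\alpha_j$ for all $j$, and $\sum_j(\beta_j-\alpha_j)=\|u\|_2^2$.
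\end{lemma}

The lemma makes a separate upper estimate unnecessary, because nonnegative
shifts cannot exceed their sum.

\begin{proof}
Take orthonormal eigenbases $(a_i)$ of $A$ and $(b_i)$ of $B$, ordered like
the eigenvalues. A system of $j-1$ homogeneous linear equations in $j$
unknowns has a nonzero solution. Hence some unit vector
$x\in\operatorname{span}(a_1,\dots,a_j)$ is orthogonal to
$b_1,\dots,b_{j-1}$. Then $x^*Ax$ is a weighted average of
$\alpha_1,\dots,\alpha_j$, and $x^*Bx$ is a weighted average of
$\beta_j,\dots,\beta_n$. Therefore
\[
  \alpha_j\le x^*Ax\le x^*Ax+(u^*x)^2=x^*Bx\le\beta_j .
\]
Finally, $\sum_j(\beta_j-\alpha_j)=\operatorname{tr}(uu^*)=\|u\|_2^2$.
\end{proof}

\noindent\textbf{Completion of the proof of Theorem~\ref{thm:main}.}
\begin{proof}
(i) The complexes $K(r)$ and $K'(r)$ have the same $(k+1)$-simplices, so
$L^{K'}(r)=L^K(r)$ by \eqref{eq:sum}.

(ii) The sum \eqref{eq:sum} gains the single term
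$(\partial\sigma)(\partial\sigma)^*$. Apply Lemma~\ref{lem:budget} with
$A=L^K(r)$ and $u=\partial\sigma$.

(iii) Let $K$ consist of the proper faces of a $(k+1)$-simplex $\sigma$, and
take $K(r)=K$ and $K'(r)=K'$. Then $L^K(r)=0$, while
$L^{K'}(r)=(\partial\sigma)(\partial\sigma)^*$ has largest eigenvalue
$\|\partial\sigma\|_2^2=d+1$.

Thus the largest possible value of $|\delta_j(r)|$ is $0$ if $d\ne k+1$, and
is $d+1$ if $d=k+1$. To finish, note that $d+1\le2\sqrt{d+1}$ exactly when
$d\le3$, with equality at $d=3$.
\end{proof}

\subsection{Sample computation}

Table~\ref{tab:values} compares the largest possible drift with the right side
of \eqref{eq:claim}. The first failure occurs on five vertices. Filling a
hollow $4$-simplex changes the padded spectrum in degree $3$ from $(0)$ to
$(5)$, and $5>2\sqrt5$.

\begin{table}[ht]
\centering
\caption{Insertions with $d=k+1$}\label{tab:values}
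\begin{tabular}{lccc}
\toprule
Inserted simplex & Largest drift & $2\|\partial\sigma\|_2$ & Ratio\\
\midrule
Edge        & $2$ & $2\sqrt2$ & $0.707\ldots$\\
Triangle    & $3$ & $2\sqrt3$ & $0.866\ldots$\\
Tetrahedron & $4$ & $4$       & $1$\\
$4$-simplex & $5$ & $2\sqrt5$ & $1.118\ldots$\\
\bottomrule
\end{tabular}
\end{table}

The experiment in \cite[Section~3.3]{ADA} inserts only triangles. Its largest
reported ratio, $0.86$, is consistent with the second row. The doubled edge
offered in \cite{ADA} as an extremal case has drift $2$ and boundary norm
$\sqrt2$, so it does not attain \eqref{eq:claim}.

\subsection{Discussions}

\paragraph{What has been removed.}
The shortest earlier route we know is to keep only Weyl's bound
$|\delta_j(r)|\le\|\partial\sigma\|_2^2$ from \cite[Lemma~3.4]{ADA}. That
route quotes a perturbation theorem and reaches \eqref{eq:claim} only for
$d\le3$. Part (i) proves the printed inequality in all dimensions by comparing
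two identical sums. For $d=k+1$, the saving over Weyl's bound is more modest.
We use only monotonicity, prove it in place, and obtain the sum of all shifts.
Neither case uses the block embedding, interlacing, the min--max formula or
estimates of spectral gaps.

\paragraph{General rank-one updates.}
The optimality claim cannot mean that $2\|u\|_2$ bounds the drift under every
update $uu^*$. For $A=0$ the drift is $\|u\|_2^2$, which exceeds any fixed
multiple of $\|u\|_2$ once $\|u\|_2$ is large.

\paragraph{Matching the spectra.}
When the rank grows, the padding zero must be sorted with the other
eigenvalues. Otherwise \eqref{eq:claim} fails even for edges. Take a complete
graph on $n\ge4$ vertices together with an isolated vertex $p$. All its
positive Laplacian eigenvalues equal $n$. Now join $p$ to a vertex $v$. The
vector equal to $n-1$ at $p$, to $0$ at $v$ and to $-1$ elsewhere is an
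eigenvector with eigenvalue $1$. So the smallest positive eigenvalue drops by
at least $n-1>2\sqrt2$.

\paragraph{Two scales.}
Definition~\ref{def:lap} involves one scale. The up-persistent Laplacian of a
pair $X\subseteq Y$ in \cite{WNW,MWW} is instead $DD^*$, where $D$ is the
restriction of $\partial$ to the space $Z$ of $(k+1)$-chains of $Y$ with
boundary supported in $X$. For that operator, no bound in terms of
$\|\partial\sigma\|_2$ alone exists, even for triangles.

To see this, take $k=1$ and let $Y'$ be generated by the $4n-3$ oriented
triangles
\begin{gather*}
  P_i=[a,b,v_i]\qquad(1\le i\le n),\\
  Q_i=[a,v_i,w_i],\quad R_i=[w_i,v_i,v_{i+1}],\quad S_i=[w_i,v_{i+1},b]
  \qquad(1\le i<n).
\end{gather*}
For $i<n$, consecutive members of $P_i,Q_i,R_i,S_i,P_{i+1}$ share the edges
$av_i$, $v_iw_i$, $w_iv_{i+1}$ and $v_{i+1}b$. Each of these edges lies in
exactly two triangles, with opposite signs. Let $X$ be the $1$-skeleton of
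$Y'$ with these edges removed. A $2$-chain of $Y'$ has boundary supported in
$X$ exactly when all its coefficients agree.

Let $Y$ be $Y'$ with one triangle removed and its edges kept. For $(X,Y)$ we
have $Z=0$, so the operator vanishes. For $(X,Y')$, the space $Z$ is spanned
by the sum $z$ of all the triangles. The edge $[a,b]$ has coefficient $n$ in
$\partial z$. Inserting the missing triangle therefore creates the eigenvalue
\[
  \frac{\|\partial z\|_2^2}{\|z\|_2^2}\ge\frac{n^2}{4n-3}>\frac n4 .
\]

\section{Conclusion}\label{sec:concl}

On a fixed ambient space, inserting a simplex either leaves the Laplacian of
\cite{ADA} unchanged or adds one term $(\partial\sigma)(\partial\sigma)^*$.
The first case proves the inequality as printed. In the second case the
eigenvalues rise by a total of exactly $\dim\sigma+1$. This gives the bound
$2\|\partial\sigma\|_2$ through dimension three, and it is the sharp
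replacement in higher dimensions, where that bound fails.

For the two-scale operator, a uniform estimate needs further hypotheses. It
would be useful to know which geometric conditions on a filtration supply one.

\end{document}
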